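# A SHORT PROOF OF CONVERGENCE FOR BEHAVIOR DISCRIMINATION WITH LOW-DISCREPANCY SAMPLING

Claude

*Autonomous unpublished manuscript*

Behavior discrimination asks which parameter values make a system exhibit a prescribed behavior. Dinh, Rundell, and Buzzard estimate this set by averaging polynomial classifiers, and their main theorem gives convergence and a sample size bound for low-discrepancy data. We give a short, self-contained proof based on one observation: moving a coefficient vector toward the true one never creates a misclassification. A strong contraction of the coefficient space yields the sample size bound, and a slight contraction yields pointwise convergence off the boundary. The only algebraic tool is the factorization of a polynomial in one variable. The same argument shows that pointwise convergence holds for every dense sequence of samples.

KEY WORDS: *behavior discrimination, classification, Gibbs posterior, discrepancy, polynomial sublevel sets*

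## 1. INTRODUCTION

In behavior discrimination, one tries to learn from few model evaluations where in its parameter space a system has a given property. Building on work of Sargsyan et al. [2], Dinh, Rundell, and Buzzard [1] model the boundary of this region as the zero set of a polynomial. They weight each candidate polynomial exponentially by its number of mistakes on the data, and predict with the weighted average of the signs. Their main result [1, Theorem 2.1] states that this average converges to the true classification under low-discrepancy sampling, and bounds the number of samples needed for a given integrated error.

The proof in [1] passes through six lemmas. The Łojasiewicz inequality and a covering estimate for algebraic surfaces are used to argue that the classification error is Hölder continuous in the coefficients. This gives a lower bound on the volume of the good candidates, which is combined with an exponential bound on the weight of the bad ones. The argument ends with the integrated error and does not derive the pointwise assertion.

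In this paper we obtain both assertions by contracting the coefficient space toward the true coefficient vector. This simplifies the analysis in three ways. First, no continuity of the error in the coefficients is needed. Second, only the true polynomial has to be estimated, and this can be done on parallel lines without real algebraic geometry. Finally, one change of variables controls both the integrated and the pointwise error.

Section 2 fixes the setting, states the results, and discusses earlier work. Section 3 contains the proofs. Section 4 gives an extension and two counterexamples concerning the formulation of the theorem; the proofs in Section 3 do not depend on it. Section 5 concludes.

## 2. METHODOLOGY

### 2.1 Description of the Estimator

Let the parameter space $\Omega\subset\mathbb R^n$ be a box or, more generally, the closure of a nonempty bounded open set. Lebesgue measure on $\Omega$ is normalized so that $\operatorname{Vol}(\Omega)=1$. Fix polynomials $\eta_1,\dots,\eta_N$, and for $c\in\mathbb R^N$ put

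$$f_c=\sum_{j=1}^N c_j\eta_j,\qquad \phi(c,\omega)=\operatorname{sign}f_c(\omega).$$

Classifications take the values $\pm1$, and we set $\operatorname{sign}0=1$.

The coefficient space $\mathcal C\subset\mathbb R^N$ is compact. Throughout, the model is assumed to be *correct*: the true classification is $G=\phi(c_0,\cdot)$ for some $c_0\in\mathcal C$. We write $f_0=f_{c_0}$ for the polynomial describing the boundary, and $d\ge1$ for its degree.

Given samples $\omega_1,\omega_2,\ldots\in\Omega$, let $\#_m(B)$ count the indices $i\le m$ with $\omega_i\in B$. For $c\in\mathbb R^N$, define the misclassified set, the error, and the loss by

$$B_c=\{\omega\in\Omega:\phi(c,\omega)\ne G(\omega)\},\qquad e(c)=2\operatorname{Vol}(B_c),$$

$$L_m(c)=\sum_{i=1}^m|\phi(c,\omega_i)-G(\omega_i)|=2\,\#_m(B_c).$$

The distribution on $\mathcal C$ and the estimator of [1] are

$$\pi_m(dc)=Z_m^{-1}e^{-L_m(c)}\,dc,\qquad \bar\phi_m(\omega)=E_{\pi_m}[\phi(c,\omega)],$$

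where $Z_m=\int_{\mathcal C}e^{-L_m(c)}dc$. Let $p_m(\omega)=\pi_m\{c:\omega\in B_c\}$ be the probability of a mistake at $\omega$. By the definitions and Fubini's theorem,

$$|\bar\phi_m(\omega)-G(\omega)|=2p_m(\omega),\qquad \int_\Omega|\bar\phi_m-G|\,d\omega=E_{\pi_m}[e]. \tag{1}$$

The discrepancy of the samples is

$$D_m=\sup_{B\in\mathcal B}\left|\frac{\#_m(B)}m-\operatorname{Vol}(B)\right|, \tag{2}$$

where $\mathcal B$ is any family of measurable sets containing $B_c$ for all $c\in\mathcal C$. As in [1], $D^{-1}(\epsilon)=\sup\{m+1:D_m\ge\epsilon\}$, with $\sup\emptyset=1$.

### 2.2 Main Results

**Theorem 2.1.** *Suppose that $c_0$ is an interior point of $\mathcal C$, or that $\mathcal C$ is convex with positive volume. If $D_m\to0$, then*

$$\lim_{m\to\infty}\bar\phi_m(\omega)=G(\omega)\qquad\text{for every }\omega\in\Omega\text{ with }f_0(\omega)\ne0.$$

*Moreover, there is a constant $C$, independent of the samples, such that for $0<\epsilon<1$ and*

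$$m\ \ge\ \max\left\{D^{-1}(\epsilon/8),\ \frac{4Nd}{\epsilon}\log\frac C\epsilon\right\} \tag{3}$$

*we have $\int_\Omega|\bar\phi_m-G|\,d\omega\le\epsilon$.*

**Remark 2.1. (Relation to the original statement)** This is Theorem 2.1 of [1], with four points made precise.

1. The discrepancy in [1] is written as a supremum over all subsets of $\Omega$. That supremum always equals 1, as the sample set itself shows. The proof there uses only the sets $B_c$, and (2) allows any family containing them.

2. Lemma 3.6 of [1] uses a full ball about $c_0$ inside $\mathcal C$, so $c_0$ is implicitly interior. Some such condition is needed, since an isolated point of $\mathcal C$ has no influence on $\pi_m$. The convex case is an addition.

3. The sample size is stated in [1] as $\Theta(D^{-1}(\epsilon)+N\epsilon^{-1}\log\epsilon^{-1})$. The bound derived there is $\Theta(D^{-1}(\epsilon/16)+Nk\epsilon^{-1}\log\epsilon^{-1})$, with a Łojasiewicz exponent $k$. Our bound has $\epsilon/8$ and the explicit degree $d$, which may also be replaced by $k$ (Remark 3.1). It takes the stated form whenever $D^{-1}(\epsilon/8)=O(D^{-1}(\epsilon))$, for example if $D_m\asymp m^{-\alpha}(\log m)^\beta$ with $\alpha>0$. In general, a constant inside $D^{-1}$ is necessary (Section 4.3).

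4. Pointwise convergence is stated in [1] on all of $\Omega$. It can fail on the boundary $\{f_0=0\}$ itself (Section 4.2).

For completeness, we also prove the companion result on sequential sampling [1, Theorem 2.2 and Remark 2.2].

**Theorem 2.2.** *Let $\mathcal C$ be finite, with counting measure in place of $dc$. Suppose that for some $\kappa\ge1$,*

$$\operatorname{Var}_{\pi_m}[\phi(c,\omega)]\le\kappa\operatorname{Var}_{\pi_m}[\phi(c,\omega_{m+1})]\qquad\text{for all }m\ge1,\ \omega\in\Omega.$$

*Then $\bar\phi_m\to G$ uniformly on $\Omega$.*

### 2.3 Comparison to Other Approaches

We know of no earlier proof of Theorem 2.1 besides the argument in [1]. The closest general results concern Gibbs posteriors, of which $\pi_m$ is an example [3–6]. Our use of Jensen's inequality is the standard variational step of that theory. Those works bound the risk for random samples. The explicit rates for linear classifiers in [4], for instance, assume a Lipschitz bound on the probability that two classifiers disagree, which plays the role of the Hölder estimate in [1].

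A risk bound alone does not settle convergence at a given point. If $f_0(\omega)=\omega$ and $a>0$, then the polynomials $\omega(\omega-a)^2-\tau$ have error tending to zero as $\tau\downarrow0$, yet all of them misclassify $a$.

Shrinking a convex set toward its best point is a device from Blum and Kalai's analysis of universal portfolios [7]; see also [8]. Here we use the fact that this map shrinks every misclassified set. It therefore remains useful when its ratio is close to 1, and this gives the pointwise assertion.

Lemma 3.2 is a classical weak form of the Remez-type inequality of Brudnyi and Ganzburg [9], and we include its proof. The proof of Theorem 2.2 combines the last step of the proof in [1] with the total-weight argument of Littlestone and Warmuth [10].

## 3. CONVERGENCE RESULTS

### 3.1 Low-Discrepancy Sampling

For $0<t\le1$, define the contraction

$$H_tc=(1-t)c_0+tc.$$

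Let $K$ be the convex hull of $\mathcal C$. Under either hypothesis on $\mathcal C$, there is $\rho\in(0,1]$ such that

$$H_tK\subset\mathcal C\qquad\text{for }0<t\le\rho. \tag{4}$$

Put $M=\max_{c\in\mathcal C,\,\omega\in\Omega}|f_c(\omega)-f_0(\omega)|$. We extend $\pi_m$ to the measure $\mu_m(dc)=Z_m^{-1}e^{-L_m(c)}dc$ on all of $\mathbb R^N$, so that $\mu_m(\mathcal C)=1$.

#### 3.1.1 Preliminary lemmas

**Lemma 3.1.** *Let $0<t\le1$. Then $B_{H_tc}\subset B_c$ for all $c\in\mathbb R^N$, and $B_{H_tc}\subset\{|f_0|\le Mt\}$ for all $c\in\mathcal C$. For every measurable $S\subset\mathbb R^N$,*

$$\mu_m(H_tS)=t^N\int_S e^{L_m(c)-L_m(H_tc)}\,\mu_m(dc)\ \ge\ t^N\mu_m(S). \tag{5}$$

*Proof.* The number $f_{H_tc}(\omega)$ lies between $f_0(\omega)$ and $f_c(\omega)$, at distance $t|f_c(\omega)-f_0(\omega)|$ from the former. If its sign differs from that of $f_0(\omega)$, then so does the sign of $f_c(\omega)$, and $|f_0(\omega)|$ is at most that distance. This proves both inclusions. The equality in (5) is a change of variables with Jacobian $t^N$, and the inequality follows from the first inclusion. □

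**Lemma 3.2.** *There is a constant $A$, depending only on $f_0$ and $\Omega$, such that*

$$\operatorname{Vol}\{\omega\in\Omega:|f_0(\omega)|\le s\}\le As^{1/d}\qquad\text{for all }s>0.$$

*Proof.* Rotate the coordinates so that the homogeneous part of $f_0$ of degree $d$ takes a value $a\ne0$ at $(1,0,\dots,0)$. On each line parallel to the first axis, $f_0=a\prod_{j=1}^d(x_1-z_j)$, where the $z_j\in\mathbb C$ depend on the line but $a$ does not. If $|f_0|\le s$, then $|x_1-\operatorname{Re}z_j|\le(s/|a|)^{1/d}$ for some $j$. The set therefore meets each line in length at most $2d(s/|a|)^{1/d}$. Since $\Omega$ is bounded, Fubini's theorem gives the claim. □

#### 3.1.2 Proof of Theorem 2.1

We apply (5) first with $t$ near 0, and then with $t$ near 1.

*Step 1: The sample size bound.* Let $0<t\le\rho$, so that $\mu_m(H_t\mathcal C)\le1$ by (4). The equality in (5) with $S=\mathcal C$ and Jensen's inequality give

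$$E_{\pi_m}\big[L_m(c)-L_m(H_tc)\big]\le N\log(1/t).$$

By (2), $|L_m/m-e|\le2D_m$ on $\mathcal C$. By the two lemmas, $e(H_tc)\le2A(Mt)^{1/d}$ for $c\in\mathcal C$. Hence

$$E_{\pi_m}[e]\ \le\ 4D_m+2A(Mt)^{1/d}+\frac Nm\log\frac1t. \tag{6}$$

Take $C=\max\{1/\rho,\,8AM^{1/d}\}$ and $t=(\epsilon/C)^d\le\rho$. Under (3), the three terms are at most $\epsilon/2$, $\epsilon/4$, and $\epsilon/4$. By (1), this proves the bound. In particular, $E_{\pi_m}[e]\to0$.

*Step 2: Pointwise convergence.* Fix $\omega$ with $b=|f_0(\omega)|>0$, and put $\sigma=G(\omega)$. For $0<\delta<1$, let

$$S=\{c\in K:\sigma f_c(\omega)>-\delta b\}.$$

If $c\in S$, then $\sigma f_{H_{1-\delta}c}(\omega)>\delta b-(1-\delta)\delta b>0$. So $H_{1-\delta}S$ is a subset of $S$ whose members all classify $\omega$ correctly. By (5), the rest of $S$ has mass at most

$$\big(1-(1-\delta)^N\big)\mu_m(S)\le N\delta\,\mu_m(K).$$

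Also $\mu_m(K)\le\rho^{-N}\mu_m(H_\rho K)\le\rho^{-N}$ by (5) and (4). Therefore

$$p_m(\omega)\le\pi_m(\mathcal C\setminus S)+N\rho^{-N}\delta. \tag{7}$$

Since $\mathcal C$ is bounded, $\omega$ has a neighborhood $U$ in $\Omega$ on which $|f_c-f_c(\omega)|<\delta b$ for all $c\in\mathcal C$. Thus

$$\sigma f_c<0<(1-\delta)b<\sigma f_0\quad\text{on }U,\qquad\text{for all }c\in\mathcal C\setminus S. \tag{8}$$

Each such $c$ misclassifies all of $U$, so $e(c)\ge2\operatorname{Vol}(U)>0$. Step 1 and Markov's inequality give $\pi_m(\mathcal C\setminus S)\to0$. Letting $m\to\infty$ and then $\delta\to0$ in (7), we obtain $p_m(\omega)\to0$. By (1), the proof is complete. □

**Remark 3.1. (Other exponents)** The degree enters only through Lemma 3.2. The proof therefore gives (3) with $d$ replaced by any $k\ge1$ for which $\operatorname{Vol}\{|f_0|\le s\}=O(s^{1/k})$. This is the estimate through which the exponent $k$ enters [1], so nothing is lost when that exponent is smaller than $d$.

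### 3.2 Sequential Sampling

*Proof of Theorem 2.2.* The total weight $Z_m=\sum_{c\in\mathcal C}e^{-L_m(c)}$ is nonincreasing. Since $L_m(c_0)=0$, it satisfies $1\le Z_m\le|\mathcal C|$. Hence

$$(1-e^{-2})\,p_m(\omega_{m+1})=1-Z_{m+1}/Z_m\to0.$$

The variance of $\phi(c,\omega)$ is $4p_m(\omega)(1-p_m(\omega))$, and $1-p_m(\omega)\ge\pi_m(c_0)\ge1/|\mathcal C|$. For every $\omega$, the sampling rule now gives

$$p_m(\omega)\le|\mathcal C|\,p_m(\omega)\big(1-p_m(\omega)\big)\le\kappa|\mathcal C|\,p_m(\omega_{m+1}).$$

The right side is independent of $\omega$ and tends to zero. □

## 4. ADDITIONAL PROPERTIES

### 4.1 Convergence for Dense Samples

The pointwise assertion needs no discrepancy assumption.

**Proposition 4.1.** *Let $\mathcal C$ be as in Theorem 2.1, and let $f_0(\omega)\ne0$. If every neighborhood of $\omega$ contains $\omega_i$ for infinitely many $i$, then $\bar\phi_m(\omega)\to G(\omega)$.*

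*Proof.* Inequalities (7) and (8) hold for arbitrary samples. Fix $0<t\le\rho$ with $Mt\le(1-\delta)b$. For $c\in\mathcal C\setminus S$, Lemma 3.1 and (8) give $U\subset B_c$ and $B_{H_tc}\subset B_c\setminus U$. So (5) yields

$$1\ge\mu_m\big(H_t(\mathcal C\setminus S)\big)\ge t^Ne^{2\#_m(U)}\,\pi_m(\mathcal C\setminus S).$$

Since $\#_m(U)\to\infty$, we have $\pi_m(\mathcal C\setminus S)\to0$, and (7) finishes the proof as before. □

This applies to every dense sequence, and in particular whenever the usual discrepancy over boxes tends to zero.

### 4.2 Failure on the Boundary

Take $\Omega=[-\frac12,\frac12]$ and $f_{(u,v)}(\omega)=u\omega-v$, with

$$\mathcal C=\Big\{(u,u\theta):|\theta|\le\tfrac12,\ 1\le u\le\sqrt{5+4|\theta|}\Big\},\qquad c_0=(2,0),$$

and let $\mathcal B=\{B_c:c\in\mathcal C\}$. Then $c_0$ is interior, $B_c$ is an interval with endpoints $0$ and $\theta$, and $e(c)=2|\theta|$. Under Lebesgue measure on $\mathcal C$, the threshold $\theta$ has density proportional to $\int u\,du=2(1+|\theta|)$.

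Choose an equidistributed sequence with $\omega_{2i}=-\omega_{2i-1}\ne0$, so that $D_m\to0$. The law of $\theta$ under $\pi_{2m}$ is symmetric and has no atoms. Hence $\bar\phi_{2m}(0)=0$ for every $m$, although $|G(0)|=1$.

### 4.3 Dependence on the Discrepancy

In the same model, we show that $O(D^{-1}(\epsilon)+N\epsilon^{-1}\log\epsilon^{-1})$ samples need not give error at most $\epsilon$. Let $\{x_i\}$ be the van der Corput sequence translated to $\Omega$. Its first $j$ points have discrepancy $O(j^{-1}\log j)$ over intervals [11]. Push the points away from the origin by setting

$$a_i=\frac1{\log\log(i+2000)}<\frac12,\qquad \omega_i=\operatorname{sign}(x_i)\max\{|x_i|,a_i\}.$$

Let $\ell=\lceil j/\log j\rceil$. On each side of the origin, at most $\ell+ja_\ell+O(\log j)$ of the first $j$ points are moved. Since $a_\ell=a_j+O(1/\log j)$, we get $D_j\le a_j+O(1/\log j)\to0$. It follows that $D_j\le a_m+O(1/\log m)$ uniformly for $j\ge m/\log m$. For large $m$, this is less than $\epsilon_m=a_m+a_m^2/8$. Consequently,

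$$D^{-1}(\epsilon_m)+N\epsilon_m^{-1}\log\epsilon_m^{-1}=o(m).$$

On the other hand, for every $j\le m$ the loss $L_j$ vanishes when $|\theta|<a_m$. Conditioning on this event can only decrease the mean of $|\theta|$, so

$$E_{\pi_j}[e]\ \ge\ \frac{2\int_0^{a_m}\theta(1+\theta)\,d\theta}{\int_0^{a_m}(1+\theta)\,d\theta}=a_m+\frac{a_m^2}{6+3a_m}>\epsilon_m.$$

Error $\epsilon_m$ thus requires more than $m$ samples. A constant inside $D^{-1}$, as in (3) and in the proof in [1], cannot be omitted in general.

## 5. CONCLUSIONS AND DISCUSSION

Both parts of the convergence theorem of [1] follow from the change of variables (5) and a sublevel estimate for a single polynomial. That estimate is needed only for the rate: the proof of Proposition 4.1 uses nothing about the basis functions beyond continuity.

Two limitations remain. First, the contraction argument requires a correct model that is linear in its coefficients. Second, the rate is expressed through the discrepancy over the sets $B_c$, which may be larger than the discrepancy over boxes. We have not determined whether the logarithmic factor in (3) can be removed.
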